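# Critical Discount Factors for Hierarchical Option Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical option-critic agents keep one value approximator per level, and these approximators bootstrap from one another through the value upon arrival. Two-timescale analysis presumes that such a critic converges when its features are linear and its data are on-policy. We show that it need not, and we find the exact threshold. For any class of termination probabilities and any termination-based schedule for updating the levels, we give a formula for the critical discount factor. With $N$ levels updated at every step, it equals $2/(1+\sqrt N)$. With two levels and a constant termination probability $\beta$, it equals $2/(\sqrt{1+3\beta}+\sqrt{1-\beta})$. Under the average reward criterion, only one schedule is safe, up to learning rates. Finally, sharing features across levels leaves the first threshold unchanged, while whitening the shared features moves it to the reciprocal of the Rademacher–Menshov constant, which is of order $1/\log N$.

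## Introduction

An agent with a hierarchy of options must evaluate its behavior at several timescales at once. Dharmavaram, Riemer, and Bhatnagar (2019) treat all of these values uniformly by adding a super-option $o^0$ that never terminates. They approximate each $Q_\Omega(s,o^{0:\ell})$ linearly, and they pass from the discounted reward (DR) criterion to the average reward (AR) criterion in order to escape traps caused by discounting. Their convergence argument assumes that the critic converges while the actor is frozen. We ask when this assumption is true.

A three-state cycle $1\to2\to3\to1$ shows that the critic has traps of its own. One option starts in state 1 and ends in state 3, and a second option takes the remaining step. Use a single feature $\phi=(2,2,3)$. Approximate the value of the first option by $v\phi$ and the state value by $w\phi$. Apart from rewards, the three temporal-difference (TD) targets are $2\gamma v$, $3\gamma w$ and $2\gamma w$, so the updates over one cycle sum to

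$$
\begin{pmatrix}4\gamma-8&6\gamma\\4\gamma&12\gamma-17\end{pmatrix}\begin{pmatrix}v\\w\end{pmatrix}.
$$

The determinant, $4(6\gamma^2-41\gamma+34)$, is negative for $0.97\le\gamma\le1$. Hence this on-policy linear critic diverges.

A single on-policy linear approximator is stable under both criteria (Tsitsiklis and Van Roy 1997; 1999), also on state-option pairs (Klissarov and Precup 2021). So are approximators that bootstrap from one another in only one direction (Schmitt, Shawe-Taylor, and van Hasselt 2022). The closest negative results concern a single approximator with state-dependent bootstrapping or weighting. They include an example of Yu (in Ghiassian, Rafiee, and Sutton 2017), which our cycle resembles, and those of White (2017) and Chelu et al. (2022). These works give counterexamples and sufficient conditions. For hierarchies, we give upper and lower bounds that match at every depth.

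## Hierarchical Critics with Function Approximation

Fix a finite MDP and an $N$ level hierarchy with frozen policies and termination functions, where $N\ge2$ and $\beta^0=0$. At time $t$ the agent arrives at $y_t=(s_t,o_{t-1}^{0:N-1})$. Options terminate from the bottom up. The deepest surviving level $L_t$ equals $\ell$ with probability $p_\ell(y_t)$, where

$$
p_\ell(s,o)=\big(1-\beta^\ell(s,o^{0:\ell})\big)\prod_{k=\ell+1}^{N-1}\beta^k(s,o^{0:k}).
$$

The options below level $L_t$ are then redrawn. We call $p(y)$ a *profile*. Every point of the simplex $\Delta$ on $\{0,\dots,N-1\}$ is the profile of some termination probabilities.

Level $\ell$ has a *head* $\hat Q_\ell(s,o^{0:\ell})=w_\ell^\top\phi_\ell(s,o^{0:\ell})$, and head 0 estimates the state value. The value upon arrival is $\hat U(y)=\sum_\ell p_\ell(y)\hat Q_\ell(y)$. Dharmavaram et al. do not specify their critic update, so we study the family

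$$
w_\ell\leftarrow w_\ell+\alpha_t\,c_{\ell,L_t}\,\phi_{\ell,t}\Big(\sum_{j=0}^{n-1}\gamma^j(r_{t+j}-\hat J)+\gamma^n\hat U(y_{t+n})-\hat Q_{\ell,t}\Big). \tag{1}
$$

Here $n\ge1$, and $\phi_{\ell,t}$ and $\hat Q_{\ell,t}$ are evaluated at $(s_t,o_t^{0:\ell})$. In the DR case, $0<\gamma<1$ and $\hat J=0$. In the AR case, $\gamma=1$ and $\hat J\leftarrow\hat J+\alpha_t(r_t-\hat J)$.

The *schedule* $c$ is a nonnegative matrix with positive diagonal. Three choices are natural.

- **Every-step:** $c_{\ell k}=1$. This is the schedule in Algorithm 1 of Riemer, Liu, and Tesauro (2018).
- **Decision-point:** $c_{\ell k}=\mathbf 1_{k\le\ell}$. Head $\ell$ is trained when all options below it are freshly drawn, as the definition of $Q_\Omega$ requires.
- **Diagonal:** $c_{\ell k}=0$ for $k\ne\ell$. Only the deepest surviving level is trained.

The step sizes are nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, and the process starts in a recurrent class. The critic *converges* if, with probability one, its weights converge from every initial value. It *diverges* if, whenever $\alpha_0$ is small enough, their norm tends to infinity with probability one from Lebesgue-almost every initial value.

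The threshold comes from an optimization problem that involves neither dynamics nor features. Let $\mathcal P\subseteq\Delta$ be nonempty. A *test* consists of finitely many profiles $p^i\in\mathcal P$ and numbers $F_{ik},q_{i\ell}\ge0$ such that, for every $\ell$,

$$
\sum_i\sum_{k\ge\ell}c_{\ell k}\,p^i_k\,q_{i\ell}(q_{i\ell}-F_{ik})\le\frac14\sum_i\sum_{k<\ell}c_{\ell k}\,p^i_k\,F_{ik}^2. \tag{2}
$$

Informally, $F$ is the size of a target and $q$ is the size of a prediction fitted to it. The *gain* $\rho=\rho(\mathcal P,c)$ is the least constant such that every test satisfies

$$
\sum_i\Big(\sum_\ell p^i_\ell q_{i\ell}\Big)^2\le\rho^2\sum_{i,k}p^i_kF_{ik}^2. \tag{3}
$$

Taking $F=q=1$ shows that $\rho\ge1$.

**Theorem 1 (Critical Discount Theorem).** *If $\gamma^n\rho<1$, the critic converges for every MDP, every hierarchy with profiles in $\mathcal P$, and all features. If $\gamma^n\rho>1$, it diverges for some finite MDP and some hierarchy with profiles in $\mathcal P$. Two options per level, one feature per head, and terminations that depend only on the state suffice.*

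*Proof.* See Appendices A.1–A.3. ∎

For one-step targets, the critical discount factor is therefore $1/\rho$. We now evaluate it.

**Theorem 2 (Closed Forms).**

*(a) For $\mathcal P=\Delta$ and the every-step schedule, $\rho=(1+\sqrt N)/2$.*

*(b) For $\mathcal P=\Delta$ and the decision-point schedule, $\rho=1/\gamma_N$, where*

$$
\gamma_1=1,\qquad \gamma_{N+1}=\gamma_N\sqrt{1-\gamma_N^2/4}.
$$

*In particular, $\gamma_N\sim2/\sqrt N$.*

*(c) For $N=2$ and a constant termination probability $\beta\in(0,1)$, both of these schedules have*

$$
\rho=\tfrac12\big(\sqrt{1+3\beta}+\sqrt{1-\beta}\big).
$$

*Proof.* See Appendix A.4. ∎

## Average Reward Convergence

Without discounting, any gain above one permits divergence, however many steps the return contains. This leaves one schedule, up to the learning rates on its diagonal.

**Theorem 3 (Uniqueness of the Safe Schedule).**

*(a) Suppose that $\mathcal P$ contains a profile with positive entries, as it does for sigmoid terminations. If $c$ is not diagonal, then $\rho>1$. Hence, for every $n$, the AR critic diverges on some problem with profiles in $\mathcal P$.*

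*(b) If $c$ is diagonal, the DR critic always converges. The AR critic converges whenever the process is aperiodic and no nonzero $w$ makes $\hat Q_{L_t,t}$ constant.*

*Proof.* See Appendix A.5. ∎

The conditions in (b) are the usual ones for AR TD learning. With a diagonal schedule, (1) is TD learning on the chain $(s_t,L_t,o_t^{0:L_t})$, whose value function is $Q_\Omega$. Part (b) thus follows Tsitsiklis and Van Roy, and it reflects the emphatic principle that a prediction should be trained where it is bootstrapped from (Sutton, Mahmood, and White 2016). The new content is part (a), which holds even for constant termination probabilities.

## Shared Features

Implementations usually place all heads on one representation (Riemer et al. 2020). Call the critic *shared* if $\hat Q_\ell(s,v)=w_v^\top\phi(s)$, with one weight vector for each prefix $v=o^{0:\ell}$. Call it *whitened* if, in addition, the update of $w_v$ is multiplied by the pseudoinverse of the stationary matrix $E[\mathbf 1_{o_t^{0:\ell}=v}\,\phi(s_t)\phi(s_t)^\top]$.

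Let $M_N$ be the least constant such that

$$
\Big\|\max_{\ell<N}|f_0+\dots+f_\ell|\Big\|_2\le M_N\,\|f_0+\dots+f_{N-1}\|_2
$$

for all pairwise orthogonal real functions on a finite probability space. The theorems of Rademacher (1922) and Menshov (1923) give $M_N=\Theta(\log N)$.

**Theorem 4 (Sharing and Whitening).** *Use the every-step schedule and allow all profiles. The critical value of $\gamma^n$ is*

*(a) $2/(1+\sqrt N)$ for shared critics, even those with only $N$ features;*

*(b) $1/M_N$ for whitened critics.*

*That is, every such critic converges below this value, and some such critic diverges above it.*

*Proof.* See Appendix A.6. ∎

## Numerical Illustration

The table evaluates Theorem 2(a) and (b). Each entry gives the critical discount factor for one-step targets. In parentheses is the least $n$ that guarantees convergence at $\gamma=0.99$.

| Schedule | $N=2$ | $N=3$ | $N=4$ |
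|---|---|---|---|
| Every-step | 0.828 (19) | 0.732 (32) | 0.667 (41) |
| Decision-point | 0.866 (15) | 0.781 (25) | 0.719 (33) |

In Theorem 2(c), options with a mean duration of ten steps have critical discount factor $0.957$. For long options, $1/\rho=1-\beta/2+O(\beta^2)$. The one-step guarantee is thus lost once the horizon $1/(1-\gamma)$ exceeds about twice the mean duration of an option.

## Conclusion and Future Work

We have determined when the linear heads of an option hierarchy can safely bootstrap from one another. Depth lowers the critical discount factor, and under the AR criterion only diagonal schedules are safe on all problems. These are worst-case results for a frozen actor, and Theorem 1 makes no claim when $\gamma^n\rho=1$. It remains to measure how often learned representations become unstable, and how much sample efficiency is lost by training one head per step.

## References

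Benveniste, A.; Métivier, M.; and Priouret, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer.

Chelu, V.; Borsa, D.; Precup, D.; and van Hasselt, H. 2022. Selective credit assignment. arXiv:2202.09699.

Dharmavaram, A.; Riemer, M.; and Bhatnagar, S. 2019. Hierarchical average reward policy gradient algorithms. arXiv:1911.08826.

Ghiassian, S.; Rafiee, B.; and Sutton, R. S. 2017. A first empirical study of emphatic temporal difference learning. arXiv:1705.04185.

Klissarov, M., and Precup, D. 2021. Flexible option learning. In *NeurIPS*.

Menshov, D. 1923. Sur les séries de fonctions orthogonales. *Fundamenta Mathematicae* 4.

Rademacher, H. 1922. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen* 87.

Riemer, M.; Cases, I.; Rosenbaum, C.; Liu, M.; and Tesauro, G. 2020. On the role of weight sharing during deep option learning. In *AAAI*.

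Riemer, M.; Liu, M.; and Tesauro, G. 2018. Learning abstract options. In *NeurIPS*.

Schmitt, S.; Shawe-Taylor, J.; and van Hasselt, H. 2022. Chaining value functions for off-policy learning. arXiv:2201.06468.

Sutton, R. S.; Mahmood, A. R.; and White, M. 2016. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR* 17.

Tsitsiklis, J. N., and Van Roy, B. 1997. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42.

Tsitsiklis, J. N., and Van Roy, B. 1999. Average cost temporal-difference learning. *Automatica* 35.

White, M. 2017. Unifying task specification in reinforcement learning. In *ICML*.

## Appendix

### A.1 The Mean Update

Update (1) uses the value upon arrival of the full option stack, which is the one in the policy gradient proof of Dharmavaram et al. They also define a truncated value, in which level $\ell$ evaluates a surviving lower option with its own head. Using it as a target would remove the feedback studied here. However, it treats a continuing option as if it were redrawn, so the true $Q_\Omega$ need not solve the resulting equations.

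Throughout, $E$ denotes expectation in the steady state. If $E[c_{\ell,L_t}\phi_{\ell,t}\phi_{\ell,t}^\top]$ is singular, the component of $w_\ell$ in its kernel is never updated. Since $c_{\ell\ell}>0$, it never enters a target either. We delete such components. The linear part of the mean update is the matrix $A$ defined by

$$
(Aw)_\ell=E\big[c_{\ell,L_t}\phi_{\ell,t}\,(X-\hat Q_{\ell,t})\big],\qquad X=\gamma^n\hat U(y_{t+n}). \tag{4}
$$

The following lemma uses standard averaging ideas (Benveniste, Métivier, and Priouret 1990).

**Lemma 1.** *If all eigenvalues of $A$ have negative real part, the critic converges. If one has positive real part, it diverges.*

*Proof.* The trajectory segments $Z_t$ from $y_t$ to $y_{t+n}$ form an irreducible finite Markov chain. Write the update as

$$
w(t+1)=w(t)+\alpha_t\big(A_tw(t)+d_t\big),
$$

where $A_t$ is a function of $Z_t$ with mean $A$.

If $h$ has mean zero, then $\sum_t\alpha_th(Z_t)$ converges almost surely. Indeed, the Poisson equation splits it into an $L^2$-bounded martingale and a series that converges by summation by parts. Hence $S_t=\sum_{j\ge t}\alpha_j(A_j-A)\to0$.

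*Stable case.* For AR, append $\hat J$ to $w$. The mean matrix becomes block triangular and gains the eigenvalue $-1$. Under either criterion $d_t$ is now a function of $Z_t$, and translating $w$ makes its mean zero. Put $v_t=(I+S_t)w(t)+\sum_{j\ge t}\alpha_jd_j$. Substitution gives

$$
v_{t+1}=v_t+\alpha_t\big[Aw(t)+S_{t+1}(A_tw(t)+d_t)\big]. \tag{5}
$$

The bracket equals $Av_t+o(1)(1+|v_t|)$. In a quadratic Lyapunov norm for $A$, we obtain $\|v_{t+1}\|\le(1-\mu\alpha_t)\|v_t\|+o(\alpha_t)$ for some $\mu>0$ and all large $t$. Thus $v_t\to0$ and $w(t)\to0$.

*Unstable case.* Take $\alpha_0$ so small that every $I+\alpha_tA_t$ is invertible, and let $\Phi_t$ be the product of the first $t$ of these matrices. For the homogeneous recursion, (5) reads $v_{t+1}=(I+\alpha_t(A+o(1)))v_t$.

Choose $\mu>0$ smaller than every positive real part of an eigenvalue of $A$. Solve Lyapunov equations on the stable and unstable subspaces of $A-\mu I$. This gives a quadratic form $V(v)=v^\top Kv$ that takes a positive value and satisfies

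$$
(A-\mu I)^\top K+K(A-\mu I)\succ0.
$$

From some time $t_0$ on, every homogeneous solution therefore obeys $V(v_{t+1})\ge(1+2\mu\alpha_t)V(v_t)$. By invertibility, some solution has $V(v_{t_0})>0$. Hence $\|\Phi_t\|\ge\kappa e^{\mu\tau_t}$, where $\tau_t=\sum_{j<t}\alpha_j$ and $\kappa>0$ depends on the sample path.

Fix such a path. The sequence $d_t$ is bounded, and $w(t)-\Phi_tw(0)$ does not depend on $w(0)$. Let $t_k$ be the first time with $\tau_t\ge k$. The initial values for which $|w(t_k)|\le k$ lie in a slab of width at most $2ke^{-\mu k}/\kappa$. By the Borel–Cantelli lemma on each ball, $|w(t_k)|\to\infty$ for almost every $w(0)$.

For $t_{k-1}\le t\le t_k$, we have $1+|w(t_k)|\le C(1+|w(t)|)$ with $C$ independent of $k$. Thus $|w(t)|\to\infty$, and Fubini's theorem completes the proof. ∎

### A.2 Convergence Below the Threshold

Let $\gamma^n\rho<1$, and suppose that $Aw=\lambda w$ with $w$ complex and $\operatorname{Re}\lambda\ge0$. Multiply (4) by $w_\ell^*$ and take real parts to obtain

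$$
E\big[c_{\ell,L_t}|\hat Q_{\ell,t}|\,(|X|-|\hat Q_{\ell,t}|)\big]\ge0. \tag{6}
$$

Let $\nu$ be the law of $y_t$. For $y$ in its support, put

$$
q_{y\ell}=\sqrt{\nu(y)}\,|\hat Q_\ell(y)|,\qquad F_{yk}^2=\nu(y)\,E\big[|X|^2\mid y_t=y,\ L_t=k\big],
$$

with $F_{yk}=0$ if $p_k(y)=0$. Consider the contribution of the event $\{y_t=y,L_t=k\}$ to (6).

- If $k\ge\ell$, then $o^{0:\ell}$ survives and $\hat Q_{\ell,t}=\hat Q_\ell(y)$. By Cauchy–Schwarz, the contribution is at most $c_{\ell k}p_k(y)\,q_{y\ell}(F_{yk}-q_{y\ell})$.
- If $k<\ell$, the inequality $x(|X|-x)\le|X|^2/4$ bounds it by $c_{\ell k}p_k(y)F_{yk}^2/4$.

These numbers therefore form a test. By (3) and stationarity,

$$
E|\hat U(y_t)|^2\le\rho^2E|X|^2=(\gamma^n\rho)^2E|\hat U(y_t)|^2.
$$

Hence $X=0$ almost surely, and (6) forces $w=0$. Lemma 1 now proves the first half of Theorem 1.

### A.3 Divergence Above the Threshold

We must realize an arbitrary test by a stationary process. Our environment multiplies a stored height by random factors whose mean square is one. This lets us prescribe the ratio of a target to a prediction while the second moments stay constant.

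**Lemma 2.** *Let $(\iota,L)$ be a finitely supported random pair with $P(\iota=i,L=k)=\nu_ip^i_k$. Let $R=R(\iota,L)$ satisfy $ER^2=1$, and let $\psi_\ell=\psi_\ell(\iota,\min(L,\ell))$ be vectors. Put*

$$
a_\ell=E[c_{\ell L}R\,\psi_\ell],\qquad b_\ell=E[\mathbf 1_{L=\ell}\,\psi_\ell],\qquad G_\ell=E[c_{\ell L}\psi_\ell\psi_\ell^\top].
$$

*Suppose that each $G_\ell$ is invertible and $\gamma^n\sum_\ell b_\ell^\top G_\ell^{-1}a_\ell>1$. Then $A$ has a positive eigenvalue for some finite MDP and some hierarchy with profiles $p^i$, where $\phi_\ell$ has the dimension of $\psi_\ell$.*

*Proof.* Fix $T\ge2$. The environment runs in cycles of $(T+1)n$ steps, numbered from $j=0$. It draws a fair sign $\varepsilon$ once per cycle and a fresh type $\iota_j\sim\nu$ at each step. Its state records $j$, $\varepsilon$, $\iota_j$, the earlier pairs $(\iota,L)$ of the cycle, and the previous action.

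The termination profile is $p^{\iota_j}$. Each level $\ell\ge1$ has the options $\pm1$, and the primitive action reports the current option stack. A redrawn option is always the negative of the one recorded in the state. Thus $o^\ell$ flips exactly when $\ell>L_j$. The environment can read $L_j$ from the state and the action, and head $\ell$ can read $\min(L_j,\ell)$ from $(s,o^{0:\ell})$.

Define heights, which are functions of the state, by

$$
H_j=\begin{cases}0,&j<n,\\ \varepsilon,&n\le j<2n,\\ H_{j-n}\,R(\iota_{j-n},L_{j-n}),&j\ge2n.\end{cases}
$$

Use the features $\phi_\ell=H_j\,\psi_\ell(\iota_j,\min(L_j,\ell))$.

The pairs $(\iota_j,L_j)$ are independent and identically distributed, so $EH_j^2=1$ for $j\ge n$. Stack the $a_\ell$ and $b_\ell$ into vectors $a$ and $b$, and let $G=\operatorname{diag}(G_\ell)$. No option has yet flipped upon arrival, so

$$
\hat U(y_j)=H_j\sum_\ell p^{\iota_j}_\ell\,\psi_\ell(\iota_j,\ell)^\top w_\ell.
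$$

Averaging over $\iota_j$ gives $H_jb^\top w$.

We now sum the mean updates over a cycle. Each of the $Tn$ steps with $j\ge n$ contributes $-Gw$. Each of the $(T-1)n$ steps with $n\le j<Tn$ also contributes $\gamma^nab^\top w$. The last $n$ steps bootstrap from height zero. On every recurrent class, therefore,

$$
(T+1)A=\gamma^n(T-1)\,ab^\top-TG. \tag{7}
$$

For large $T$, the continuous function $\lambda\mapsto\gamma^n(T-1)\,b^\top(\lambda I+TG)^{-1}a$ exceeds one at $\lambda=0$. It tends to zero as $\lambda\to\infty$, so it equals one at some $\lambda>0$. Then $w=(\lambda I+TG)^{-1}a$ is nonzero and satisfies $(T+1)Aw=\lambda w$. ∎

Now let $\gamma^n\rho>1$, and choose a test that violates (3) when $\rho$ is replaced by $\gamma^{-n}$.

We may assume that all $F_{ik}$ and $q_{i\ell}$ are positive. Indeed, (2) holds for $(F+\epsilon,q)$ and for $(F+\epsilon,\epsilon)$. By convexity in $q$, it also holds for $(F+\epsilon,(1-\epsilon)q+\epsilon^2)$, and the violation persists for small $\epsilon>0$.

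Put $u_i=\sum_\ell p^i_\ell q_{i\ell}$, and scale the test so that $\sum_iu_i^2=1$. Then $g=(\sum_{i,k}p^i_kF_{ik}^2)^{-1/2}>\gamma^{-n}$. In Lemma 2, take

$$
\nu_i=u_i^2,\qquad R(i,k)=\frac{gF_{ik}}{u_i},\qquad
\psi_\ell(i,k)=\begin{cases}q_{i\ell}/u_i,&k=\ell,\\F_{ik}/(2u_i),&k<\ell.\end{cases}
$$

We have $ER^2=1$, $b_\ell\ge0$ and $\sum_\ell b_\ell=1$. Condition (2) says precisely that $a_\ell\ge gG_\ell$. A head with $G_\ell=0$ has $b_\ell=0$ and is deleted. Hence $\sum_\ell b_\ell a_\ell/G_\ell\ge g>\gamma^{-n}$, and Lemmas 1 and 2 complete the proof of Theorem 1. ∎

*Remark.* The features in this construction have mean zero, so the instability is not a drift along constant functions. It is also robust. Every stationary law gives the same matrix (7), so $A$ changes little under small perturbations of the policies, terminations and transitions. All of these probabilities may thus be made positive. We may also append arbitrary features at a small scale, so that every head can represent its true value function.

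### A.4 Computing the Gain

Rescaling a row of $c$ does not change (2), so assume that $c_{\ell\ell}=1$. We first show that

$$
\rho(\Delta,c)^2=\max_{x\ge0,\ |x|=1}\ \frac14\sum_\ell\Big(x_\ell+\sqrt{\textstyle\sum_kc_{\ell k}x_k^2}\Big)^2. \tag{8}
$$

Given a test, put $x_k^2=\sum_ip^i_kF_{ik}^2$ and $\eta_\ell^2=\sum_ip^i_\ell q_{i\ell}^2$. In (2), use Cauchy–Schwarz for $k=\ell$, and use $q(q-F)\ge-F^2/4$ for $k>\ell$. This gives

$$
(2\eta_\ell-x_\ell)^2\le\sum_kc_{\ell k}x_k^2.
$$

By Jensen's inequality, the left side of (3) is at most $\sum_\ell\eta_\ell^2$. This proves the upper bound in (8), and shows that every gain is finite.

For equality, let $p^i$ be the $i$th vertex of $\Delta$. Take $F_{ik}=x_i$, $q_{ii}=\frac12\big(x_i+(\sum_kc_{ik}x_k^2)^{1/2}\big)$, and $q_{i\ell}=x_i/2$ for $\ell\ne i$. Then (2) holds with equality, and the left side of (3) is the expression in (8).

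*Part (a).* For $c\equiv1$, formula (8) gives $\rho=\frac12\max_x|x+\mathbf 1|=\frac12(1+\sqrt N)$.

*Part (b).* Write $\rho_N$ for the gain with $N$ levels, so that $\rho_1=1$. Separating the last coordinate $t$ of $x$ in (8) gives

$$
\rho_{N+1}^2=\max_{0\le t\le1}\Big[(1-t^2)\rho_N^2+\frac{(1+t)^2}{4}\Big]=\frac{4\rho_N^4}{4\rho_N^2-1},
$$

with the maximum at $t=1/(4\rho_N^2-1)$. This is the stated recursion. The increments of $\rho_N^2$ exceed $1/4$ and tend to $1/4$, so $\rho_N\sim\sqrt N/2$.

*Part (c).* The only profile is $(\beta,1-\beta)$. Replace the vectors $(F_{ik})_i$ and $(q_{i\ell})_i$ by their Euclidean norms. This preserves (2) and the right side of (3), and it cannot decrease the left side of (3). Hence a single index $i$ suffices.

Normalize so that $\beta F_0^2+(1-\beta)F_1^2=1$. Under both schedules, the largest feasible $q_1$ is $\frac12\big(F_1+(1-\beta)^{-1/2}\big)$. The largest feasible $q_0$ is $\beta F_0+(1-\beta)F_1$ for the every-step schedule, and $F_0$ for the decision-point schedule. Thus $\rho-\frac12\sqrt{1-\beta}$ is the maximum of

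$$
\beta^2F_0+(1-\beta)(\beta+\tfrac12)F_1\qquad\text{or}\qquad\beta F_0+\tfrac12(1-\beta)F_1,
$$

respectively. By Cauchy–Schwarz, the squared maxima are $\beta^3+(1-\beta)(\beta+\frac12)^2$ and $\beta+\frac14(1-\beta)$. Both equal $(1+3\beta)/4$. ∎

### A.5 The Safe Schedule

*Part (a).* Use a single profile $p$ with positive entries.

Suppose first that $c_{\ell k}>0$ for some $k<\ell$. The test $F=q=1$ satisfies the $\ell$th constraint strictly. Increasing $q_\ell$ slightly shows that $\rho>1$.

Otherwise $c$ is upper triangular. Put

$$
F_k=1+\epsilon k,\qquad q_\ell=\frac{\sum_kc_{\ell k}p_kF_k}{\sum_kc_{\ell k}p_k}.
$$

Both sides of (2) vanish. Each $q_\ell-F_\ell$ is a nonnegative multiple of $\epsilon$, and at least one is positive because $c$ is not diagonal. Thus $\sum p_\ell q_\ell=\sum p_kF_k+\delta\epsilon$ for some $\delta>0$. On the other hand, $(\sum p_kF_k^2)^{1/2}=\sum p_kF_k+O(\epsilon^2)$. Taking $\epsilon$ small gives $\rho>1$.

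In both cases, Theorem 1 applies with $\gamma=1$.

*Part (b).* Let $V_t=\hat Q_{L_t,t}$, and let $D$ be block diagonal with blocks $c_{\ell\ell}^{-1}I$. Given the history up to $y_{t+n}$, the conditional mean of $V_{t+n}$ is $\hat U(y_{t+n})$. For real $w$, therefore,

$$
w^\top DAw=E[V_t(\gamma^nV_{t+n}-V_t)]=-(1-\gamma^n)EV_t^2-\frac{\gamma^n}{2}E(V_{t+n}-V_t)^2.
$$

If $\gamma<1$, this is negative for all $w\ne0$. If $\gamma=1$, it vanishes only when $V_{t+n}=V_t$ almost surely. Irreducibility and aperiodicity then make $V_t$ constant, so $w=0$. In both cases, Lyapunov's criterion and Lemma 1 give convergence. ∎

### A.6 Shared and Whitened Critics

**Convergence.** Shared critics are instances of (1), so the convergence claim in (a) follows from Theorems 1 and 2.

For (b), let $\mathcal V_\ell$ be the space of functions of $(s_t,o_t)$ that head $\ell$ can represent, and let $\Pi_\ell$ be the orthogonal projection onto it. Sharing gives $\mathcal V_0\subseteq\dots\subseteq\mathcal V_{N-1}$. Whitening amounts to running (1) with an orthonormal basis of each $\mathcal V_\ell$. An eigenvector with eigenvalue $\lambda$ therefore satisfies

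$$
(1+\lambda)\hat Q_{\ell,t}=\Pi_\ell X.
$$

The increments of $\Pi_\ell X$ in $\ell$ are orthogonal, and $\hat U(y_t)=E[\hat Q_{L_t,t}\mid y_t]$. If $\operatorname{Re}\lambda\ge0$, then $|1+\lambda|\ge1$. Applying the definition of $M_N$ to the real and imaginary parts of $X$ gives

$$
E|\hat U(y_t)|^2\le E\max_\ell|\Pi_\ell X|^2\le(\gamma^nM_N)^2E|\hat U(y_t)|^2.
$$

When $\gamma^nM_N<1$, this forces $X=0$ and then $w=0$. Lemma 1 gives convergence.

**A shared version of Lemma 2.** Suppose that $L$ is a function of the type $\iota$, and let $\chi_0,\dots,\chi_{N-1}$ be scalar functions of $\iota$. Let $A'$ be the matrix (7) for $\psi_\ell=(\chi_0,\dots,\chi_\ell)$.

The options are no longer needed to reveal $L$, so we use them differently. Give each level $\ell\ge1$ the options $1,\dots,m$, with $m$ even. At step 0 of each cycle, all options terminate, and the environment stores a uniformly random stack $z^{1:N-1}$ in the state. A redrawn option at level $\ell$ is always $z^\ell$. The agent's stack then equals $z$ throughout the cycle. The forced termination changes no update, because $H_0=0$.

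Put $\sigma_0=1$ and $\sigma_k=(-1)^{z^k}$ for $k\ge1$. Use the $N$ shared features

$$
\phi^k(s)=m^{k/2}\sigma_kH_j\chi_k(\iota_j).
$$

Consider weights of the following form. At the prefix $z^{1:\ell}$, feature $k$ has weight $m^{-k/2}\sigma_kx_{\ell k}$ if $k\le\ell$, and weight zero if $k>\ell$. Then $\hat Q_\ell=H_j\sum_{k\le\ell}x_{\ell k}\chi_k$. The linear parts of the TD errors are those of Lemma 2, and they are independent of $z$.

For $k>\ell$, the mean update of the weight vanishes, because $\sigma_k$ has conditional mean zero. For $k\le\ell$, it equals $m^{-\ell}m^{k/2}\sigma_k(A'x)_{\ell k}$. These weights therefore form an invariant subspace of $A$, on which $A$ acts by

$$
x_{\ell k}\mapsto m^{k-\ell}(A'x)_{\ell k},\qquad k\le\ell. \tag{9}
$$

**Divergence in (a).** Let $\iota=L$ be uniform on $\{0,\dots,N-1\}$, with $R=1$ and $\chi_\ell=1+\sqrt N\,\mathbf 1_{\iota=\ell}$. For the scalar features $\psi_\ell=\chi_\ell$, we have

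$$
a_\ell=1+N^{-1/2},\qquad G_\ell=2a_\ell,\qquad b_\ell=(1+\sqrt N)/N.
$$

Their matrix (7) thus has a positive eigenvalue when $\gamma^n>2/(1+\sqrt N)$ and $T$ is large. Fix such a $T$.

That matrix is the principal submatrix of (9) on the coordinates $x_{\ell\ell}$. All other rows of (9) tend to zero as $m\to\infty$. By continuity of eigenvalues, (9) has an eigenvalue with positive real part for large $m$, and Lemma 1 gives divergence.

**Divergence in (b).** Let $\gamma^nM_N>1$. On a finite space with probabilities $\mu_i$, choose orthogonal functions $f_k$ such that

$$
\Big\|\sum_kf_k\Big\|_2=1,\qquad g=\Big\|\max_\ell|f_0+\dots+f_\ell|\Big\|_2>\gamma^{-n}.
$$

Let $L(i)$ attain the maximum at the point $i$, and put $u_i=\sum_{k\le L(i)}f_k(i)$. Discard the points with $u_i=0$, at which every $f_k$ vanishes. Define

$$
\nu_i=\frac{\mu_iu_i^2}{g^2},\qquad h_k(i)=\frac{gf_k(i)}{u_i},\qquad R=\sum_kh_k,\qquad\chi_k=\frac{h_k}{\|h_k\|_{L^2(\nu)}},
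$$

omitting any $h_k$ that is zero.

Since $E_\nu h_jh_k=E_\mu f_jf_k$, the $\chi_k$ are orthonormal and $E_\nu R^2=1$. For $\psi_\ell=(\chi_0,\dots,\chi_\ell)$, we obtain $G_\ell=I$ and

$$
\sum_\ell b_\ell^\top a_\ell=E_\nu\sum_{k\le L}h_k=g.
$$

By Lemma 2, $A'$ has a positive eigenvalue for large $T$.

At a prefix of level $\ell$, the Gram matrix of the shared features is $\frac{T}{T+1}\operatorname{diag}_k(m^{k-\ell})$. Whitening therefore turns (9) into $\frac{T+1}{T}A'$, and Lemma 1 gives divergence. This completes the proof of Theorem 4. ∎
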